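# The Weakest Stable Second-Order Constraint Qualifications in Nonlinear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** For finitely many twice continuously differentiable equality and inequality constraints in $\mathbb R^n$, we determine what replaces the Mangasarian–Fromovitz condition in stability theory when Hessians are taken into account. First, we characterize the gradients and Hessians at a feasible point that force the local optimal value to be Lipschitz under tilt and right-hand side perturbations. This is required for all $C^2$ constraints with these derivatives and all $C^2$ objectives with a strict local minimum at the point. The resulting condition does not imply Abadie's condition, but it yields Guignard's condition, the basic second-order optimality condition and an exact penalty. Second, we identify the weakest constraint qualification that persists under all $C^2$-small perturbations of the constraints. It is the same for the Karush–Kuhn–Tucker conditions and for the basic second-order condition. With at most $n$ active constraints, it coincides with a classical index condition from control theory.

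**Keywords** Nonlinear optimization · Constraint qualifications · Second-order optimality conditions · Optimal value function

**Mathematics Subject Classification** 90C30 · 90C31 · 90C46

## 1 Introduction

The data of an optimization problem are seldom known exactly, and the iterates of an algorithm satisfy the constraints only up to a tolerance. A constraint qualification (CQ) is therefore most useful when it also controls the effect of perturbations. For the Karush–Kuhn–Tucker (KKT) conditions alone, the weakest CQ is Guignard's [1,2]. For stability, the standard assumption is the Mangasarian–Fromovitz CQ (MFCQ). It characterizes Lipschitz behavior of the feasible set [3], it makes the optimal value Lipschitz [4], and nearby problems inherit it. Weaker conditions of constant rank or cone-continuity type [5,6] can be destroyed by an arbitrarily small change of the data.

Haeser and Ramos [7] argued that CQs should also use second-order information. They characterized the constraints for which the basic second-order optimality condition (BSOC) holds at a local minimizer of every objective. Their conditions involve tangent and normal objects of the feasible set. Here we ask how far one can go with the gradients and Hessians at a single point, without giving up stability.

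The constraint $x_1x_2=b$ shows that there is room beyond MFCQ. For $b=0$, even Abadie's CQ fails at the origin, and the feasible set moves by $\sqrt{2|b|}$ when $b$ changes. Nevertheless, the minimum of $\|x\|^2$ over this set is the Lipschitz function $2|b|$.

We prove two main results for $C^2$ data.

- Theorem 4.1 gives a necessary and sufficient condition on the gradients and Hessians at a point for *every* system with these derivatives to have Lipschitz optimal values, in the sense of Definition 2.1. The condition implies Guignard's CQ, BSOC and exact penalization.
- Theorem 5.1 gives the weakest CQ that persists under $C^2$-small perturbations. It shows that stable validity of KKT already forces BSOC, and that derivatives of order three or higher cannot produce a weaker stable CQ.

Both conditions count negative eigenvalues of the Hessians associated with abnormal multipliers, an idea with a long history. For equations, the condition called ICQ below is Agrachev's sufficient condition for local openness [8, Chapter 20]. Arutyunov [9] proved second-order Fritz John conditions with a bound on the index, later refined in [10]. That a large index yields KKT and BSOC should be credited to these works. Rockafellar [11] used second-order conditions on abnormal multipliers to obtain Lipschitz continuity of optimal values, and Agrachev and Lee [12] used an index argument for the same purpose in sub-Riemannian geometry. Our directional condition is built on the operator that defines Avakov's 2-regularity [13]. The validity of Guignard's CQ in generic families of degenerate constraints is studied in [14].

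The index and regularity hypotheses in [8–13] are sufficient conditions. Our contribution is the exact characterizations, together with the directional condition and the uniform estimate that they require.

Section 2 introduces value stability and its consequences. Section 3 defines the index conditions and proves the uniform estimate. Sections 4 and 5 contain the two main theorems, and Sect. 6 concludes.

## 2 Basic Definitions

We consider the problem

$$
\text{minimize } f(x)\quad\text{subject to}\quad h_i(x)=0,\ i=1,\dots,m,\qquad g_j(x)\le 0,\ j\in\mathcal I:=\{1,\dots,p\},
$$

with $C^2$ functions on $\mathbb R^n$, $n\ge1$. Put $q:=m+p$, $F:=(h,g)$ and $K:=\{0\}^m\times\mathbb R^p_-$. Multipliers are elements of the polar cone $K^\circ=\mathbb R^m\times\mathbb R^p_+$. Norms are Euclidean. For $e:=(0,\dots,0,1,\dots,1)\in K^\circ$, with $p$ ones, we have

$$
\|v\|\le-\langle e,v\rangle\quad\text{for all } v\in K. \tag{1}
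$$

For a $C^2$ map $G:\mathbb R^n\to\mathbb R^q$, let $\Omega_G:=G^{-1}(K)$ and $R_G(x):=\operatorname{dist}(G(x),K)$. We write $\Omega:=\Omega_F$.

All notions below are local and are unaffected by inactive constraints. We therefore assume that the point under study is $\bar x=0$ and that $F(0)=0$. Thus $q$ counts the equalities and the active inequalities. The closed ball of radius $r$ about $0$ is $B_r$, and $\|G\|_{C^2}:=\max_{B_1}(\|G\|+\|G'\|+\|G''\|)$.

The derivatives at $\bar x$ are

$$
M:=F'(0),\qquad Q(u,d):=F''(0)(u,d),\qquad H_\lambda:=\sum_{i=1}^q\lambda_i\nabla^2F_i(0).
$$

The *critical subspace* is $S:=\ker M$, and $P$ is the orthogonal projection onto $S$. The cone of *abnormal multipliers* is $\Lambda_0:=\{\lambda\in K^\circ: M^T\lambda=0\}$, so MFCQ means $\Lambda_0=\{0\}$. We also use the symmetric cone

$$
Z:=\{d\in S:\ \langle H_\lambda d,d\rangle\le0\ \text{ for all }\lambda\in\Lambda_0\}.
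$$

Let $T_1$ be the tangent cone to $\Omega$ at $\bar x$, and let $L_1:=\{d:Md\in K\}$. Abadie's CQ is $T_1=L_1$, and Guignard's CQ is $T_1^\circ=L_1^\circ$. A direction $d\in L_1$ is *critical* if $\langle\nabla f(0),d\rangle\le0$. BSOC holds if, for every critical $d$, there is $\lambda\in K^\circ$ with

$$
\nabla f(0)+M^T\lambda=0,\qquad \langle(\nabla^2f(0)+H_\lambda)d,d\rangle\ge0. \tag{2}
$$

The choice $d=0$ gives KKT. By [7, Theorem 4.1], BSOC holds for all objectives minimized at $\bar x$ exactly when the second-order normal cone is contained in the polar pairing of the linearized sets.

MFCQ is equivalent to Lipschitz continuity of $(a,b)\mapsto\operatorname{dist}(a,\Omega_{F-b})$ near $(\bar x,0)$; see [3] and [15, Chapter 9]. Our stability property replaces the distance by its square.

**Definition 2.1** The system $F$ is *value-stable* at $\bar x$ if $(a,b)\mapsto\operatorname{dist}(a,\Omega_{F-b})^2$ is finite and Lipschitz near $(\bar x,0)$.

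It is convenient to express this as an inequality. We say that $G$ satisfies $E(\kappa,\delta)$ if

$$
\operatorname{dist}(a,\Omega_G)^2\le\|a-x\|^2+\kappa R_G(x)\quad\text{for all } a,x\in B_\delta. \tag{3}
$$

The case $a=x$ is a square-root error bound.

**Lemma 2.1** *$F$ is value-stable at $\bar x$ if, and only if, there are $\kappa,\delta>0$ such that $F-b$ satisfies $E(\kappa,\delta)$ whenever $\|b\|\le\delta$.*

*Proof* Every $x$ belongs to $\Omega_{F-b'}$ for some $b'$ with $\|b'-b\|=R_{F-b}(x)\le\|F(x)\|+\|b\|$. Hence value stability gives (3).

Conversely, (3) with $x=0$ gives $\operatorname{dist}(a,\Omega_{F-b'})^2\le\|a\|^2+\kappa\|b'\|$. For small $a$ and $b'$, a projection $x$ of $a$ onto $\Omega_{F-b'}$ therefore lies in $B_\delta$. Since $R_{F-b}(x)\le\|b-b'\|$, inequality (3) gives Lipschitz continuity in $b$. Lipschitz continuity in $a$ holds because the distance is bounded and 1-Lipschitz in $a$. □

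Under (3), one projected gradient step restores feasibility at a cost proportional to the violation.

**Lemma 2.2** *Let $G$ satisfy $E(\kappa,\delta)$, and let $0<r\le\delta$. Suppose that, on $B_r$, $\nabla f$ is $L$-Lipschitz and $\|\nabla f\|\le Lr/8$. If $\|x\|\le r/2$ and $\kappa R_G(x)\le r^2/16$, there is $y\in\Omega_G\cap B_r$ with*

$$
f(y)\le f(x)+\tfrac12L\kappa R_G(x).
$$

*Proof* Let $a:=x-\nabla f(x)/L$, and let $y$ be a projection of $a$ onto $\Omega_G$. Then $\|a-x\|\le r/8$, and (3) gives $\|y-a\|\le 3r/8$. Hence $y\in B_r$, and

$$
f(y)-f(x)\le\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2=\tfrac L2\big(\|y-a\|^2-\|x-a\|^2\big)\le\tfrac12L\kappa R_G(x).\qquad\square
$$

A single large $L$ serves any family of functions whose first and second derivatives are uniformly bounded on $B_r$.

**Proposition 2.1** *Let $F$ be value-stable at $\bar x$.*

*(a) If $\bar x$ is a strict local minimizer of $f\in C^2$ on $\Omega$ and $r>0$ is small, then*
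$$V(w,b):=\min\{f(x)-\langle w,x\rangle:\ x\in\Omega_{F-b}\cap B_r\}$$
*is Lipschitz near $(0,0)$.*

*(b) If $\nabla f$ is locally Lipschitz and $\bar x$ is a local minimizer of $f$ on $\Omega$, then $\bar x$ is an unconstrained local minimizer of $f+\rho R_F$ for some $\rho>0$.*

*(c) Guignard's CQ holds at $\bar x$, and BSOC holds for every $C^2$ objective with a local minimum on $\Omega$ at $\bar x$.*

*(d) $Z$ spans $S$.*

*Conversely, the conclusion of (a) for $f(x)=\|x\|^2$ implies value stability.*

*Proof* Take $\kappa,\delta$ from Lemma 2.1.

(a) Let $r\le\delta$ be such that $0$ is the only minimizer of $f$ on $\Omega\cap B_r$. Lemma 2.2 at $x=0$ gives $V(w,b)\le f(0)+\frac12L\kappa\|b\|$ for small $(w,b)$. Hence the minimizers exist and tend to $0$ as $(w,b)\to0$. Lemma 2.2, applied at a minimizer for $(w,b')$, now gives $V(w,b)\le V(w,b')+\frac12L\kappa\|b-b'\|$. Also, $V$ is $r$-Lipschitz in $w$.

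For the converse, $f=\|\cdot\|^2$ gives $V(2a,b)+\|a\|^2=\operatorname{dist}(a,\Omega_{F-b}\cap B_r)^2$. When this number and $a$ are small, the intersection with $B_r$ can be omitted.

(b) For small $r$ and $x$ near $0$, Lemma 2.2 gives $f(0)\le f(y)\le f(x)+\frac12L\kappa R_F(x)$.

(c) Let $w\in T_1^\circ$ and $d\in L_1$. Since $\langle w,y\rangle\le o(\|y\|)$ on $\Omega$, we have $\operatorname{dist}(sw,\Omega)^2=s^2\|w\|^2+o(s^2)$ as $s\downarrow0$. Also, $R_F(td)\le Ct^2$ for some $C$. Apply (3) with $a=\beta tw$ and $x=td$, divide by $t^2$, and let $t\downarrow0$. We get $2\beta\langle w,d\rangle\le\|d\|^2+\kappa C$ for every $\beta>0$. Thus $\langle w,d\rangle\le0$, which proves Guignard's CQ.

Now let $d$ be critical. Expand the inequality in (b) along $td+\frac12t^2z$. Since $Md\in K$ and $\langle\nabla f(0),d\rangle\le0$, we obtain

$$
\langle\nabla f(0),z\rangle+\langle\nabla^2f(0)d,d\rangle+\rho\operatorname{dist}(Mz+Q(d,d),K)\ge0\quad\text{for all } z. \tag{4}
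$$

The last term is the maximum of $\langle\lambda,Mz+Q(d,d)\rangle$ over the compact convex set $\{\lambda\in K^\circ:\|\lambda\|\le\rho\}$. By the minimax theorem, a single $\lambda$ in this set makes the expression nonnegative for all $z$. This is (2).

(d) Let $v\in S$ be a unit vector. For $\beta\ge1$ and small $t\in\,]0,1/\beta]$, apply Lemma 2.2 at $x=tv$ to the function $\|y-\beta tv\|^2-\langle e,F(y)\rangle$. By (1) and $F(tv)=O(t^2)$, there is $y_t\in\Omega$ with

$$
\|y_t-\beta tv\|^2+\|F(y_t)\|\le\big((\beta-1)^2+C\big)t^2,
$$

where $C$ depends on neither $\beta$ nor $t$. Fix $\beta$ with $(\beta-1)^2+C<\beta^2$, and let $d$ be a cluster point of $y_t/t$ as $t\downarrow0$. Then $Md=0$. For $\lambda\in\Lambda_0$ we have $0\ge\langle\lambda,F(y_t)\rangle=\frac12\langle H_\lambda y_t,y_t\rangle+o(t^2)$, so $d\in Z$. Finally, $\|d-\beta v\|<\beta$ gives $\langle v,d\rangle>0$. Hence no unit vector of $S$ is orthogonal to $Z$. □

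## 3 Index Constraint Qualifications

For $u\in\mathbb R^n$, define

$$
S_u:=\{d\in S:\ Q(u,d)\in\operatorname{Im}M\},\qquad c_u:=\dim S_u-n+q.
$$

The number $c_u$ is the corank of the operator $(d,z)\mapsto Q(u,d)+Mz$ on $S\times\mathbb R^n$. For equations, $c_u=0$ is 2-regularity in the direction $u$. Note that $S_0=S$ and $c_0=q-\operatorname{rank}M$.

**Definition 3.1** We say that

1. the *index condition in the direction $u$*, IC($u$), holds if $H_\lambda$ has at least $c_u$ negative eigenvalues on $S_u$, for every $\lambda\in\Lambda_0\setminus\{0\}$ with $H_\lambda u\in S^\perp$;
2. the *index CQ* (ICQ) holds if IC($0$) holds;
3. the *directional index CQ* (DICQ) holds if IC($u$) holds for every $u\ne0$ and $Z$ spans $S$.

Counting dimensions, IC($u$) fails exactly when there are a unit vector $\lambda$ and a subspace $W$ such that

$$
\lambda\in\Lambda_0,\quad H_\lambda u\in S^\perp,\quad W\subseteq S_u,\quad \dim W\ge n-q+1,\quad H_\lambda\succeq0\text{ on }W. \tag{5}
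$$

In particular, MFCQ implies ICQ, and ICQ implies IC($u$) for every $u$.

We first describe what happens when (3) fails.

**Lemma 3.1** *Suppose that $\|G_k-F\|_{C^2}\to0$ and that $G_k$ violates $E(k,1/k)$. Along a subsequence, there are points $y_k\to0$, numbers $\rho_k\to\infty$ and $\tau_k>0$, and unit vectors $\lambda_k\to\lambda\in\Lambda_0$ with the following properties.*

*(a) $w_k:=\rho_kG_k'(y_k)^T\lambda_k\to0$.*

*(b) For all $y\in B_1$ and $\tau\in[0,\tau_k]$,*

$$
\|y-y_k\|^2-\langle w_k,y-y_k\rangle+\rho_k\operatorname{dist}\big(G_k(y)-G_k(y_k)+\tau\lambda_k,K\big)\ge\rho_k\tau. \tag{6}
$$

*(c) The subspaces $W_k:=\{d: G_k'(y_k)d\in\mathbb R\lambda_k\}$ converge to a subspace $W\subseteq S$ with $\dim W\ge n-q+1$, and $H_\lambda\succeq0$ on $W$.*

*Proof* Write $R_k:=R_{G_k}$. There are $a_k,x_k\in B_{1/k}$ with

$$
\operatorname{dist}(a_k,\Omega_{G_k})^2>\|a_k-x_k\|^2+kR_k(x_k).
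$$

Necessarily $0<R_k(x_k)\to0$. Put $\rho_k:=\min\{k,R_k(x_k)^{-1/2}\}$, and let $y_k$ minimize $\|y-a_k\|^2+\rho_kR_k(y)$ over $B_1$. Comparison with $x_k$ shows that the minimum tends to zero and is smaller than $\operatorname{dist}(a_k,\Omega_{G_k})^2$. Hence $y_k\to0$ and $\tau_k:=R_k(y_k)>0$.

Write $G_k(y_k)=\pi_k+\tau_k\lambda_k$, where $\pi_k$ is the projection of $G_k(y_k)$ onto $K$. Then $\lambda_k\in K^\circ$ is a unit vector. Since $K+\pi_k\subseteq K$,

$$
R_k(y)\le\operatorname{dist}\big(G_k(y)-G_k(y_k)+\tau\lambda_k,K\big)+\tau_k-\tau\quad\text{for }0\le\tau\le\tau_k.
$$

The minimality of $y_k$ now gives (6), with $w_k:=2(a_k-y_k)\to0$.

Take $\tau=\tau_k$ in (6), and bound the distance to $K$ by the norm. Then $y_k$ is a local minimizer of

$$
\|y-y_k\|^2-\langle w_k,y-y_k\rangle+\rho_k\|G_k(y)-G_k(y_k)+\tau_k\lambda_k\|,
$$

which is $C^2$ near $y_k$. The first-order condition is (a). The Hessian of the norm at $\tau_k\lambda_k$ vanishes on $\mathbb R\lambda_k$, so the second-order condition gives

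$$
\langle\lambda_k,G_k''(y_k)(d,d)\rangle\ge-2\|d\|^2/\rho_k\quad\text{for } d\in W_k.
$$

We have $\dim W_k\ge n-q+1$. Pass to a subsequence along which $\lambda_k\to\lambda$ and the $W_k$ have constant dimension and converge to some $W$. Then $\lambda\in\Lambda_0$ by (a), and $H_\lambda\succeq0$ on $W$. For $d\in W$ we have $Md\in\mathbb R\lambda$ and $\langle\lambda,Md\rangle=0$, so $d\in S$. □

The obstruction to (3) is a simple singularity. We call $(x,\lambda)$ a *fold* of $G$ if $\|\lambda\|=1$, $G'(x)^T\lambda=0$, and $\langle\lambda,G''(x)(d,d)\rangle>0$ for all nonzero $d\in\ker G'(x)$. By Finsler's lemma, there is then $\gamma>0$ such that

$$
\langle\lambda,G(y)-G(x)\rangle+\gamma\|G(y)-G(x)\|^2>0\quad\text{for all } y\ne x\text{ near } x. \tag{7}
$$

Indeed, for large $\gamma$ the left-hand side has zero gradient and positive definite Hessian at $x$.

**Lemma 3.2** *Let $\|G_k\|_{C^2}$ be bounded, and let $(x_k,\lambda_k)$ be a fold of $G_k$, with $x_k\to0$ and $\operatorname{dist}(\lambda_k,K^\circ)\to0$. Then there are no $\kappa,\delta>0$ such that $G_k-G_k(x_k)+\tau\lambda_k$ satisfies $E(\kappa,\delta)$ for all large $k$ and all small $\tau>0$.*

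*Proof* Suppose that such constants exist, with $\delta\le1$. Put $\Delta_k:=G_k-G_k(x_k)$, and apply Lemma 2.2 at $x_k$ to the function $\|y-x_k\|^2-\langle e,\Delta_k(y)\rangle$. Using (1), we obtain points $y_\tau$ with

$$
v_\tau:=\Delta_k(y_\tau)+\tau\lambda_k\in K,\qquad \|y_\tau-x_k\|^2+\|v_\tau\|\le C\tau,
$$

where $C$ is independent of $k$ and $\tau$. Fix a large $k$ with $C\operatorname{dist}(\lambda_k,K^\circ)\le\frac12$, and let $\tau\downarrow0$. Then (7) gives

$$
0\le\langle\lambda_k,v_\tau\rangle-\tau+O(\tau^2)\le-\tfrac12\tau+O(\tau^2),
$$

a contradiction. □

**Lemma 3.3** *Let $N$ be a $q\times n$ matrix, $\lambda$ a unit vector, and $W$ a subspace with $\dim W\ge n-q+1$ and orthogonal projection $P_W$. For every $\varepsilon>0$, there is a matrix $\widetilde N$ with*

$$
\widetilde N^T\lambda=0,\qquad\ker\widetilde N=W,\qquad\|\widetilde N-N\|\le\|N^T\lambda\|+\|NP_W\|+\varepsilon.
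$$

*Proof* The matrix $(I-\lambda\lambda^T)N(I-P_W)$ differs from $N$ by at most $\|N^T\lambda\|+\|NP_W\|$. It vanishes on $W$ and maps $W^\perp$ into $\lambda^\perp$. Since $\dim W^\perp\le q-1$, injective maps are dense among the linear maps from $W^\perp$ to $\lambda^\perp$. □

**Theorem 3.1** *ICQ holds at $\bar x$ if, and only if, there are $\kappa,\delta,\varepsilon>0$ such that every $C^2$ map $G$ with $\|G-F\|_{C^2}\le\varepsilon$ satisfies $E(\kappa,\delta)$.*

*Proof* If there are no such constants, Lemma 3.1 produces $\lambda$ and $W$ satisfying (5) with $u=0$. Hence ICQ fails.

Conversely, let $\lambda$ and $W$ satisfy (5) with $u=0$. For large $k$, let $\lambda_k$ be the normalization of $\lambda+e/k$. Lemma 3.3 gives matrices $M_k\to M$ with $M_k^T\lambda_k=0$ and $\ker M_k=W$. Choose $\varepsilon_k\to0$ with $\varepsilon_k>\|H_{\lambda_k}-H_\lambda\|$, and set

$$
G_k(x):=F(x)+(M_k-M)x+\tfrac12\varepsilon_k\|x\|^2\lambda_k. \tag{8}
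$$

Then $\|G_k-F\|_{C^2}\to0$, and $(0,\lambda_k)$ is a fold of $G_k$. By Lemma 3.2, the constants do not exist. □

In particular, ICQ implies value stability. By Proposition 2.1(d), it also implies DICQ.

**Remark 3.1** In (8), the origin is an isolated point of $\Omega_{G_k}$. Indeed, (1) gives $\langle\lambda_k,v\rangle\le-\alpha_k\|v\|$ on $K$ for some $\alpha_k>0$. By (7), no other point near the origin can then be feasible.

**Example 3.1** For one equation with $\nabla h(0)=0$, ICQ says that $\nabla^2h(0)$ is indefinite. Abadie's CQ then fails, and so does every CQ that implies it.

The weak second-order Guignard CQ of [7] may fail as well. For $h(x)=x_1x_2-\|x\|^{5/2}$ on $\mathbb R^2$, no feasible sequence has the form $t_kd+O(t_k^2)$ with $d\ne0$ and $t_k\downarrow0$. In the notation of [7], the pair $(0,I)$ therefore lies in $[T_1,T_2^{proj}]$. It does not lie in $[L_1,L_2^{proj}]$, as the direction $d=(1,0)$ shows.

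ICQ also suffices for a penalty method with a fixed penalty parameter, provided that the subproblems are solved to second order. For $\varepsilon\ge0$, let

$$
\psi_\varepsilon(v):=\Big(\varepsilon^4+\sum_{i\le m}v_i^4+\sum_{i>m}\max\{v_i,0\}^4\Big)^{1/4}.
$$

This function is $C^2$ when $\varepsilon>0$, and $\psi_0$ is $C^2$ outside $K$.

**Proposition 3.1** *Assume ICQ at $\bar x$, and let $f\in C^2$. There are $\bar\rho,\delta>0$ with the following property. Let $\rho\ge\bar\rho$, $\varepsilon_k\downarrow0$ and $\Phi_k:=f+\rho\,\psi_{\varepsilon_k}\circ F$. If $\|\nabla\Phi_k(x_k)\|\le\varepsilon_k$ and $\nabla^2\Phi_k(x_k)\succeq-\varepsilon_kI$, then every accumulation point of $(x_k)$ in $B_\delta$ is a feasible KKT point.*

*Proof* We claim that, for suitable $\bar\rho$ and $\delta$ and all $\rho\ge\bar\rho$, there is no point of $B_\delta\setminus\Omega$ at which $f+\rho\,\psi_0\circ F$ has zero gradient and positive semidefinite Hessian.

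Otherwise there are such points $y_k\to0$, with parameters $\rho_k\to\infty$. Let $r_k$ be the vector $(h(y_k),\max\{g(y_k),0\})$ normalized in the $\ell_4$ norm, and let $\lambda_k:=\nabla\psi_0(F(y_k))\in K^\circ$. The entries of $\lambda_k$ are the cubes of those of $r_k$, so $\langle\lambda_k,r_k\rangle=1$. Near $F(y_k)$, the function $\psi_0$ is affine on the line with direction $r_k$. Hence

$$
\langle\nabla^2f(y_k)d,d\rangle+\rho_k\langle\lambda_k,F''(y_k)(d,d)\rangle\ge0\quad\text{whenever } F'(y_k)d\in\mathbb Rr_k.
$$

Passing to limits as in Lemma 3.1, we obtain $\lambda\in\Lambda_0$, a vector $r$ with $\langle\lambda,r\rangle=1$, and a subspace $W$ with $\dim W\ge n-q+1$, $MW\subseteq\mathbb Rr$ and $H_\lambda\succeq0$ on $W$. Since $M^T\lambda=0$, we get $W\subseteq S$. This contradicts ICQ and proves the claim.

Outside $K$, we have $\psi_{\varepsilon_k}\to\psi_0$ locally in $C^2$. By the claim, every accumulation point in $B_\delta$ is feasible. The multipliers $\rho\nabla\psi_{\varepsilon_k}(F(x_k))\in K^\circ$ are bounded, and their entries vanish for the inequalities with $g_j(x_k)\le0$. Taking limits gives KKT. □

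The test on the Hessian matters. For $f=x_1+x_2$ and $h=x_1x_2$, the infeasible point $-(1,1)/\rho$ is stationary for $f+\rho|h|$, for every $\rho>0$.

## 4 Weakest Second-Order Condition for Value Stability

We now fix the gradients and Hessians at $\bar x$ and perturb only the right-hand side. Gradients alone guarantee value stability exactly under MFCQ. Indeed, if $\lambda\in\Lambda_0$ is a unit vector and $C$ is large, then $F+C\|x\|^2\lambda+\tau\lambda$ has no feasible point in a fixed neighborhood of $0$, for any $\tau>0$.

With Hessians, the answer is DICQ. The proof uses feasible points that are far from the current point relative to its distance from $\bar x$. The next lemma supplies them by applying Theorem 3.1 to a rescaled system.

**Lemma 4.1** *Let $d\in Z$ satisfy IC($d$). Let $0<s_k\to0$, $y_k=o(s_k)$ and $v_k=o(s_k^2)$. Then there are $d_k\in S$ with $d_k\to d$, and bounded $z_k$, such that for large $k$*

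$$
F(y_k+s_kd_k+s_k^2z_k)-F(y_k)+v_k\in K.
$$

*Proof* By Farkas' lemma, $\Lambda_0^\circ=K+\operatorname{Im}M$. Since $d\in Z$, there is $z$ with $\pi:=Mz+\frac12Q(d,d)\in K$. Define

$$
\widehat F_k(\xi):=s_k^{-2}\Big[F\big(y_k+s_k(d+P\xi)+s_k^2(z+\xi-P\xi)\big)-F(y_k)+v_k\Big]-\pi.
$$

We have $MP=0$ and $F'(x)=M+Q(x,\cdot)+o(\|x\|)$, and $F''$ is continuous. It follows that $\widehat F_k$ converges in $C^2(B_1)$ to

$$
\widehat F(\xi):=M\xi+Q(d,P\xi)+\tfrac12Q(P\xi,P\xi).
$$

We check ICQ for $\widehat F$ at $0$. Its abnormal multipliers are the $\lambda\in K^\circ$ with $M^T\lambda+PH_\lambda d=0$. The two terms lie in $S^\perp$ and $S$, respectively, so this means $\lambda\in\Lambda_0$ and $H_\lambda d\in S^\perp$. The projection $P$ maps $\ker\widehat F'(0)$ bijectively onto $S_d$. The Hessian form of $\langle\lambda,\widehat F\rangle$ is $\langle H_\lambda P\xi,P\xi\rangle$. Thus ICQ for $\widehat F$ is precisely IC($d$).

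Theorem 3.1, with $a=x=0$ in (3), gives $\xi_k\to0$ with $\widehat F_k(\xi_k)\in K$. Since $K+\pi\subseteq K$, the vectors $d_k:=d+P\xi_k$ and $z_k:=z+\xi_k-P\xi_k$ have the required properties. □

**Theorem 4.1** *The following are equivalent.*

*(i) DICQ holds at $\bar x$.*

*(ii) Every $C^2$ map $G$ with the same value, gradients and Hessians as $F$ at $\bar x$ is value-stable at $\bar x$.*

*Proof* (i) ⇒ (ii). DICQ involves only $M$ and $Q$, so it suffices to treat $G=F$. Suppose that $F$ is not value-stable. By Lemma 2.1, there are $b_k\to0$ such that $G_k:=F-b_k$ violates $E(k,1/k)$. Take the objects given by Lemma 3.1.

First, $S\ne\{0\}$. Otherwise $n=\operatorname{rank}M\le q-1$, and $\lambda$ together with the zero subspace would satisfy (5) for every $u$. Since $Z$ spans $S$, it follows that $Z\neq\{0\}$.

Put $t_k:=\|y_k\|$ and $\sigma_k:=\|Pw_k\|$. Along a subsequence, one of three cases occurs.

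*Case 1: $t_k=0$ for all $k$.* Then $w_k=\rho_kM^T\lambda_k\in S^\perp$. Choose $d\in Z\setminus\{0\}$ and $0<s_k\to0$ such that $\tau_k':=s_k^2\rho_k^{-1/2}\le\tau_k$. Apply Lemma 4.1 with $v_k=\tau_k'\lambda_k$, and insert $y=s_kd_k+s_k^2z_k$ and $\tau=\tau_k'$ into (6). The distance term vanishes. After division by $s_k^2$, we get

$$
\|d_k+s_kz_k\|^2-\langle w_k,z_k\rangle\ge\rho_k^{1/2}.
$$

This is impossible, since the left-hand side is bounded.

*Case 2: $t_k>0$ and $\sigma_k/t_k\to\infty$.* We may assume that $Pw_k/\sigma_k$ converges to a unit vector $v\in S$. Since $Z$ is a symmetric cone spanning $S$, there is $d\in Z$ with $\|d\|^2<\langle v,d\rangle$. Apply Lemma 4.1 with $s_k=\sigma_k$ and $v_k=0$, and insert $y=y_k+s_kd_k+s_k^2z_k$ and $\tau=0$ into (6). Dividing by $s_k^2$ and using $w_k\to0$, we get $\|d\|^2-\langle v,d\rangle\ge0$, a contradiction.

*Case 3: $t_k>0$ and $\sigma_k=O(t_k)$.* We may assume that $y_k/t_k\to u$, so that

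$$
F'(y_k)=M+t_kQ(u,\cdot)+o(t_k).
$$

Since $PM^T=0$, we have $PH_\lambda u=\lim Pw_k/(\rho_kt_k)=0$.

Let $d\in W$, and choose $d_k\to d$ with $F'(y_k)d_k=\alpha_k\lambda_k$. If $\Pi$ is the orthogonal projection onto $(\operatorname{Im}M)^\perp$, then

$$
\Pi Q(u,d)+o(1)=(\alpha_k/t_k)\,\Pi\lambda_k,\qquad \Pi\lambda_k\to\lambda.
$$

Hence $\Pi Q(u,d)=\alpha\lambda$ for some $\alpha$. Taking the inner product with $\lambda$ gives $\alpha=\langle H_\lambda u,d\rangle=0$, because $d\in S$. Thus $W\subseteq S_u$. So (5) holds with $u\ne0$, contradicting DICQ.

(ii) ⇒ (i). The cone $Z$ spans $S$ by Proposition 2.1(d). Suppose that $\lambda$ and $W$ satisfy (5) for some $u\neq0$, which we normalize to $\|u\|=1$. We construct a map $G$ with folds accumulating at $0$.

Since $S^\perp=\operatorname{Im}M^T$, there is $\nu$ with $M^T\nu=-H_\lambda u$. Since $W\subseteq S_u$, there is a linear map $\zeta:W\to\mathbb R^n$ with $M\zeta(d)=-Q(u,d)$. For large $k$, put

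$$
t_k:=4^{-k},\quad x_k:=t_ku,\quad\lambda_k:=\frac{\lambda+t_k\nu}{\|\lambda+t_k\nu\|},\quad W_k:=\{d+t_k\zeta(d):d\in W\}.
$$

The expansion $F'(x_k)=M+t_kQ(u,\cdot)+o(t_k)$ gives

$$
F'(x_k)^T\lambda_k=o(t_k),\qquad F'(x_k)P_{W_k}=o(t_k).
$$

By Lemma 3.3, there are matrices $D_k=o(t_k)$ with

$$
(F'(x_k)+D_k)^T\lambda_k=0,\qquad\ker(F'(x_k)+D_k)=W_k.
$$

Since $\lambda_k\to\lambda$ and $W_k\to W$, we can choose $\varepsilon_k\to0$ such that $\langle\lambda_k,F''(x_k)(d,d)\rangle+\varepsilon_k\|d\|^2>0$ for all nonzero $d\in W_k$.

Let $\eta$ be a smooth function that equals $1$ near $0$ and is supported in $B_{1/2}$. Define

$$
G(x):=F(x)+\sum_k\eta\Big(\frac{x-x_k}{t_k}\Big)\Big(D_k(x-x_k)+\tfrac12\varepsilon_k\|x-x_k\|^2\lambda_k\Big).
$$

The $k$-th term is supported in $\{t_k/2\le\|x\|\le3t_k/2\}$, and these sets are disjoint. Its derivatives of order $j=0,1,2$ are $o(t_k^{2-j})$. Hence $G$ is $C^2$ and has the same value, gradients and Hessians as $F$ at $0$.

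Each $(x_k,\lambda_k)$ is a fold of $G$, and $\lambda_k\to\lambda\in K^\circ$. Since $G(x_k)\to0$, Lemmas 3.2 and 2.1 show that $G$ is not value-stable. This contradicts (ii). □

Value stability at $\bar x$ passes to nearby feasible points and nearby right-hand sides. Under DICQ, Proposition 2.1 therefore applies at all of them. For equations, the persistence of Guignard's CQ already characterizes DICQ.

**Corollary 4.1** *Let $p=0$ and $m\le n$. Then DICQ holds if, and only if, for every $G$ as in Theorem 4.1(ii), the system $G(x)=G(y)$ satisfies Guignard's CQ at $y$ for all $y$ near $\bar x$.*

*Proof* One implication has just been noted. If $Z$ does not span $S$, then $T_1\subseteq Z$ and $L_1=S$ show that Guignard's CQ fails at $\bar x$. If IC($u$) fails for some $u\ne0$, take the map $G$ constructed above. By (7), each $x_k$ is isolated in its level set, while the linearized cone there is $W_k\ne\{0\}$. □

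**Example 4.1** DICQ is strictly weaker than ICQ. Let $h(x)=(x_1^2-x_3^2,\ x_2^2-x_3^2)$ on $\mathbb R^3$. Then

$$
H_\lambda=2\operatorname{diag}(\lambda_1,\lambda_2,-\lambda_1-\lambda_2),\qquad c_0=2.
$$

ICQ fails at $\lambda=(1,0)$. The cone $Z$ contains the vectors $(\pm1,\pm1,1)$, which span $\mathbb R^3$. If $H_\lambda u=0$ with $\lambda,u\ne0$, then $u$ lies on a coordinate axis, $S_u=u^\perp$ and $c_u=1$. On $u^\perp$, the matrix $H_\lambda$ is nonzero and has zero trace, so it has a negative eigenvalue. Thus DICQ holds, although $h$ is not 2-regular along the axes.

**Example 4.2** Neither part of DICQ implies the other. For $h(x)=(x_1^2-x_2^2,\ x_1x_2)$ on $\mathbb R^2$, every $H_\lambda$ with $\lambda\ne0$ is invertible. Hence IC($u$) holds for all $u\ne0$, but $Z=\{0\}$.

For $h(x)=(x_1x_2,\ x_3x_4)$ on $\mathbb R^5$, the cone $Z$ spans $\mathbb R^5$, but IC($u$) fails for the fifth coordinate vector. This particular system is value-stable, because the squared distance splits into two terms covered by Example 3.1. Thus the quantifier over $G$ in Theorem 4.1 cannot be dropped.

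## 5 Weakest Stable Constraint Qualification for KKT and BSOC

We return to perturbations of all the data, and now require only the optimality conditions. When $q>n$, ICQ reduces to MFCQ and is stronger than necessary, so we examine subsystems.

For $J\subseteq\mathcal I$, let $F^J:=(h,(g_j)_{j\in J})$. A superscript $J$ marks the objects of this subsystem. In particular, $q^J=m+|J|$ and $c_0^J=\dim S^J-n+q^J$.

**Definition 5.1** The *relaxed index CQ* (RICQ) holds if, for every $J\subseteq\mathcal I$ and every $\lambda\in\Lambda_0^J\setminus\{0\}$, the matrix $H_\lambda$ has at least $\min\{c_0^J,\dim S^J\}$ negative eigenvalues on $S^J$.

For $q^J\le n$, this is ICQ for $F^J$. For $q^J>n$, it says that these matrices are negative definite on $S^J$. Thus RICQ fails exactly when there are $J$, a unit vector $\lambda$ and a subspace $W$ with

$$
\lambda\in\Lambda_0^J,\quad W\subseteq S^J,\quad\dim W\ge\max\{1,\ n-q^J+1\},\quad H_\lambda\succeq0\text{ on }W. \tag{9}
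$$

Intersecting $W$ with the kernels of the omitted gradients turns (9) into (5) with $u=0$. Hence ICQ implies RICQ, and the two are equivalent when $q\le n$. The constraints $g_1(x)=g_2(x)=-x^2$ on $\mathbb R$ satisfy RICQ but not ICQ.

**Theorem 5.1** *The following are equivalent.*

*(i) RICQ holds at $\bar x$.*

*(ii) There is $\varepsilon>0$ such that, whenever $\|G-F\|_{C^2}\le\varepsilon$ and $y\in\Omega_G\cap B_\varepsilon$, Guignard's CQ holds at $y$, and BSOC holds at $y$ for every $C^2$ objective with a local minimum on $\Omega_G$ at $y$.*

*(iii) There is $\varepsilon>0$ such that, whenever $G-F$ is a polynomial map of degree at most two with $\|G-F\|_{C^2}\le\varepsilon$, KKT holds at $\bar x$ for every linear objective with a local minimum on $\Omega_G$ at $\bar x$.*

*Proof* Clearly (ii) implies (iii).

(iii) ⇒ (i). Suppose that (9) holds. Perturb $F^J$ as in (8), and replace $g_j$ by $g_j-1/k$ for $j\notin J$. By Remark 3.1, the origin is an isolated feasible point, so it is a local minimizer of $\langle w,\cdot\rangle$ for any $w\in W\setminus\{0\}$. All active gradients are orthogonal to $w$, so KKT fails.

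(i) ⇒ (ii). If RICQ failed for systems $G_k\to F$ at feasible points $y_k\to0$, then a limit of the data in (9) would violate RICQ for $F$. It therefore suffices to prove the conclusions for $G=F$ and $y=0$.

*Step 1: for every $J$, the cone $Z^J$ spans $S^J$ and consists of directions tangent to $\Omega^J$.*

If $q^J\le n$, then $F^J$ satisfies ICQ. Spanning follows from Theorem 3.1 and Proposition 2.1(d). Tangency follows from Lemma 4.1 with $y_k=0$ and $v_k=0$.

If $q^J>n$, then $Z^J=S^J$. Let $d\in S^J\setminus\{0\}$, so that $\langle H_\lambda d,d\rangle<0$ for all nonzero $\lambda\in\Lambda_0^J$. This cannot hold for both $\lambda$ and $-\lambda$, so the equality gradients are linearly independent. By Motzkin's theorem, there is $z$ such that $M^Jz+\frac12Q^J(d,d)$ has zero equality entries and negative inequality entries. The implicit function theorem gives points $td+t^2z+o(t^2)$ at which $h=0$. They lie in $\Omega^J$ for small $t>0$.

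*Step 2: Guignard's CQ holds.* Let $w\in T_1^\circ$. Step 1 with $J=\mathcal I$ gives $w\perp S$. For $d\in L_1$, put

$$
J(d):=\{j:\langle\nabla g_j(0),d\rangle=0\}.
$$

The cone $L_1$ is generated by $S$ and by the extreme rays of the pointed cone $L_1\cap S^\perp$. If $d$ generates such a ray, then $S^{J(d)}=S\oplus\mathbb Rd$. The symmetric cone $Z^{J(d)}$ spans this space, so it contains $d+s$ for some $s\in S$. This direction is tangent to $\Omega^{J(d)}$ and strictly decreases the remaining constraints. Hence $d+s\in T_1$, and $\langle w,d\rangle=\langle w,d+s\rangle\le0$. Thus $w\in L_1^\circ$.

*Step 3: BSOC holds.* Let $0$ be a local minimizer of $f\in C^2$ on $\Omega$. By Step 2, there is a Lagrange multiplier $\bar\lambda$. Let $d\ne0$ be critical, and put $J:=J(d)$, so that $d\in S^J$. Since $\langle\bar\lambda,Md\rangle=-\langle\nabla f(0),d\rangle\ge0$, the inequality entries of $\bar\lambda$ vanish outside $J$.

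Suppose first that $q^J>n$. The second-order Fritz John theorem (see [16] and [17, Proposition 5.48]) gives a nonzero pair $(\lambda_0,\lambda)\in\mathbb R_+\times K^\circ$ with

$$
\lambda_0\nabla f(0)+M^T\lambda=0,\qquad\langle(\lambda_0\nabla^2f(0)+H_\lambda)d,d\rangle\ge0.
$$

If $\lambda_0=0$, then $\langle\lambda,Md\rangle=0$, so $\lambda$ is a nonzero abnormal multiplier of $F^J$. This contradicts negative definiteness on $S^J$. Hence $\lambda_0>0$, and (2) follows.

Suppose now that $q^J\le n$, so that $F^J$ is value-stable. There is $\theta>0$ such that every small $x\in\Omega^J$ with $\operatorname{dist}(x,\mathbb R_+d)\le\theta\|x\|$ belongs to $\Omega$. Moreover, for some $C$ and all small $x\in\Omega^J$,

$$
f(x)\ge f(x)+\langle\bar\lambda,F(x)\rangle\ge f(0)-C\|x\|^2.
$$

Consequently, $0$ is a local minimizer on $\Omega^J$ of

$$
\tilde f(x):=f(x)+C\theta^{-2}\operatorname{dist}(x,\mathbb R_+d)^2.
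$$

The gradient of $\tilde f$ is locally Lipschitz, so Proposition 2.1(b) applies to $\tilde f$ and $F^J$. Along $td+\frac12t^2z$ we have $\tilde f-f=O(t^4)$. Hence (4) holds for $f$ and $F^J$. The minimax argument following (4) gives a multiplier, and extending it by zeros gives (2). □

By Theorem 5.1, any CQ that persists under small quadratic perturbations implies RICQ, whatever derivatives or geometric objects it uses. Table 1 collects the characterizations.

**Table 1** Necessary and sufficient conditions at $\bar x$

| Property | Required of | Condition |
|---|---|---|
| Value stability | all $C^2$ systems with the given gradients | MFCQ |
| Value stability | all $C^2$ systems with the given gradients and Hessians | DICQ |
| Estimate (3), with common constants | all $C^2$-close systems | ICQ |
| KKT at nearby local minimizers | all $C^2$-close systems | RICQ |
| BSOC at nearby local minimizers | all $C^2$-close systems | RICQ |

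## 6 Conclusions

For $C^2$ constraints, DICQ is the weakest condition on the gradients and Hessians at a point that guarantees value stability. It retains several consequences of MFCQ: Lagrange multipliers, BSOC, exact penalization and Lipschitz optimal values. It does so even when the feasible set is only Hölder stable and Abadie's CQ fails.

RICQ is the weakest CQ that survives all $C^2$-small perturbations. For a fixed system, BSOC can fail although Guignard's CQ holds. This gap disappears once the CQ is required to be stable.

Both conditions are semialgebraic in the derivatives at the point, but we have not studied the cost of checking them. We have also not treated second-order conditions with a single multiplier, or the extension of Corollary 4.1 to inequalities.
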